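# A Short Proof of the Bernstein-Type Convergence Bound for Proximal-Gradient Descent with Rare Extreme Computational Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamadouche, Wallace and Mota bound the suboptimality of approximate proximal-gradient descent (AxPGD) in terms of the range and variance of the computational errors. Their main theorem is false as printed: it is stated for the last iterate instead of the averaged one, and it omits an independence hypothesis that its proof uses. We make these two corrections and prove the theorem from first principles, using one error variable per iteration and one exponential moment. The bound has the same right-hand side, and its probability is explicit instead of approximate. The same argument gives their non-asymptotic bound, and also a bound that needs neither independence nor an assumption on the iterates. Counterexamples show that neither correction can be omitted.

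**Key words.** Convex optimization, proximal-gradient descent, inexact computation, Bernstein's inequality

**AMS subject classifications.** 65K05, 90C25, 60E15

## 1. INTRODUCTION

Consider the composite problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=g(x)+h(x), \tag{1.1}
$$

where $g$ and $h$ are convex and $g$ is smooth. When both halves of a proximal-gradient step are computed inexactly, the iteration becomes

$$
x^{i}\in\operatorname{prox}^{\epsilon_h^i}_{sh}\big[x^{i-1}-s\big(\nabla g(x^{i-1})+\epsilon_g^i\big)\big],\qquad i\ge1. \tag{1.2}
$$

Here $s$ is the stepsize, $\epsilon_g^i\in\mathbb R^n$ is the gradient error, and $\epsilon_h^i\ge0$ is the accuracy to which the proximal subproblem is solved. Let $\bar x^i$ be the exact solution of that subproblem and $r^i=x^i-\bar x^i$ the residual. Fix a solution $x^\star$ of (1.1) and put

$$
D=\|x^0-x^\star\|,\qquad \tilde x^k=\frac1k\sum_{i=1}^kx^i,\qquad A_i=\{\|x^i-x^\star\|\le D\}.
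$$

The errors enter the analysis through three scalars and their sum:

$$
H_i=\epsilon_h^i,\quad G_i=\langle\epsilon_g^i,x^\star-x^i\rangle,\quad R_i=\tfrac1s\langle r^i,x^i-x^\star\rangle,\quad Z_i=H_i+G_i+R_i. \tag{1.3}
$$

When large errors are rare, these terms have standard deviations far below their ranges. The main theorem of Hamadouche, Wallace and Mota [1, Theorem 3.2] exploits this, and it is the subject of this paper.

### 1.1. Our approach

We never estimate the three terms separately. A chain of four inequalities bounds the accumulated suboptimality in terms of $\sum_i Z_i$. A quadratic upper bound on a truncated exponential then controls this sum. Truncation removes any need to condition on the events $A_i$, and a second-moment estimate covers the case in which they are unlikely.

### 1.2. Applications

Such bounds are used in [1] as test assertions for reduced-precision solvers. Our results show that the assertion should be made about the averaged iterate and must include the mean of the error terms. They also give a confidence level that is valid for every $k$.

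### 1.3. Contributions

The printed statement of [1, Theorem 3.2] cannot be proved, because it is false. We prove it with two corrections.

1. The left-hand side is evaluated at $\tilde x^k$. This is the point that appears in the inequality that [1] quotes from [2].
2. The error terms of different iterations are independent, as the concentration inequality used in [1] requires. A weaker martingale condition is also treated.

We keep the expectations that appear in the first form of the bound in [1]. They are afterwards discarded there as approximately zero, and we show that this step is invalid.

The complete proof consists of Lemma 3.1 and Theorem 3.2. Corollary 3.3 substitutes the parameters of [1] and recovers the corrected Theorems 3.2 and 3.3 of that paper together. Theorem 3.5 is an additional result. The accelerated and ADMM variants in [1] are not treated.

### 1.4. Organization

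Section 2 recalls the earlier bounds and credits the tools we use. Section 3 contains the assumptions, theorems and proofs. Section 4 gives the counterexamples, and Section 5 concludes.

## 2. RELATED WORK

For deterministic errors and $s=1/L$, where $L$ is the Lipschitz constant of $\nabla g$, Schmidt, Le Roux and Bach [3] proved

$$
f(\tilde x^k)-f(x^\star)\le\frac{L}{2k}\Bigg[D+2\sum_{i=1}^k\Bigg(\frac{\|\epsilon_g^i\|}{L}+\sqrt{\frac{2\epsilon_h^i}{L}}\Bigg)+\sqrt{\frac2L\sum_{i=1}^k\epsilon_h^i}\,\Bigg]^2. \tag{2.1}
$$

Hamadouche, Wu, Wallace and Mota [2, Theorem 1] bounded the same quantity by the terms (1.3), and then applied Hoeffding-type inequalities.

The refinement in [1] uses bounds $\sigma_h^2,\sigma_g^2,\sigma_r^2$ on the variances of $H_i,G_i,R_i$. Each entry of $\epsilon_g^i$ is at most $\delta M_{\nabla g}$ in magnitude, and $\epsilon_h^i\le\varepsilon_0$ has constant mean $\bar\varepsilon$. The ranges are taken to be

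$$
M_h=\varepsilon_0-\bar\varepsilon,\qquad M_g=\sqrt n\,\delta M_{\nabla g}D,\qquad M_r=\sqrt{2\varepsilon_0/s}\;D.
$$

Assuming that each $A_i$ has probability $p$, [1, Theorem 3.2] asserts

$$
f(x^{k+1})-f(x^\star)\le\frac1k\Big[S_h+S_g+S_r+\frac{D^2}{2s}\Big], \tag{2.2}
$$

where

$$
S_h=k\bar\varepsilon+\gamma\sigma_h\sqrt k,\quad S_g=\mathbb E\sum_{i=1}^k G_i+\gamma\sigma_g\sqrt k,\quad S_r=\mathbb E\sum_{i=1}^k R_i+\gamma\sigma_r\sqrt k. \tag{2.3}
$$

The claimed probability is approximately at least $p^k(1-4e^{-\gamma^2/2})$, provided $k\gg\gamma^2M_\bullet^2/(9\sigma_\bullet^2)$ for $\bullet=h,g,r$. Some sums in [1] have $k$ terms and others have $k+1$; we count $k$ steps throughout.

The argument in [1], the only one we know for this theorem, quotes [2] and applies Bernstein's inequality for independent variables three times. It approximates the exponent, separately for large and small $k$, and does not derive the factor $p^k$.

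Our tools are classical.

- The deterministic step is the three-point argument for proximal methods [4, 5]. It reproves the part of [2, Theorem 1] that we need.
- Lemma 3.1(a) is the martingale Bernstein inequality of Freedman [6] with the truncation of Fuk and Nagaev [7]. See Fan, Grama and Liu [8, Corollary 2.3] for a sharper bound of this type.
- The second-moment estimate in Lemma 3.1(b) is Cantelli's argument.
- Theorem 3.5 compares each step with an error-free step, as in [9]. It confines the iterates to a ball by an argument familiar from stochastic gradient methods [10, 11].

The simplification lies in merging the three error terms and in obtaining the factor $p^k$ from Lemma 3.1(b). For valid last-iterate bounds with an exact proximal step, see [12, 13]. With a constant stepsize, these contain an additional logarithm.

## 3. MAIN RESULTS

### 3.1. Setup and algorithm

The initial point $x^0$ is deterministic. Up to an additive constant, the proximal subproblem in (1.2) minimizes

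$$
\varphi_i(z)=g(x^{i-1})+\langle\nabla g(x^{i-1}),z-x^{i-1}\rangle+\frac{\|z-x^{i-1}\|^2}{2s}+h(z)+\langle\epsilon_g^i,z\rangle .
$$

Thus $\bar x^i=\arg\min\varphi_i$, and (1.2) means

$$
\varphi_i(x^i)\le\varphi_i(\bar x^i)+\epsilon_h^i. \tag{3.1}
$$

We track the quantity

$$
V_j=\sum_{i=1}^j\big(f(x^i)-f(x^\star)\big)+\frac{\|x^j-x^\star\|^2}{2s},\qquad V_0=\frac{D^2}{2s}.
$$

### 3.2. Problem assumptions and error models

**Assumption 1.** The function $h$ is closed, proper and convex. The function $g$ is convex with an $L$-Lipschitz gradient. Problem (1.1) has a solution $x^\star$, and $0<s\le1/L$.

This covers the stepsizes prescribed in [1] for both absolute and relative errors. Since $\varphi_i$ is $(1/s)$-strongly convex,

$$
\varphi_i(z)\ge\varphi_i(\bar x^i)+\frac{\|z-\bar x^i\|^2}{2s}\qquad\text{for all }z. \tag{3.2}
$$

Taking $z=x^i$ and using (3.1) gives $\|r^i\|\le\sqrt{2s\epsilon_h^i}$.

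**Lemma 3.1 (Bernstein's inequality when the range may be exceeded).** *Let $\sigma,M,t>0$. Let $Y_1,\dots,Y_k$ be adapted to a filtration $(\mathcal F_i)$, with $\mathbb E[Y_i\mid\mathcal F_{i-1}]=0$ and $\mathbb E[Y_i^2\mid\mathcal F_{i-1}]\le\sigma^2$. Put $S=\sum_iY_i$, $\mathcal E=\{\max_iY_i\le M\}$ and*

$$
\eta=\exp\Big(-\frac{t^2}{2k\sigma^2+\frac23Mt}\Big). \tag{3.3}
$$

*Then*

$$
\text{(a)}\quad\mathbb P(\{S>t\}\cap\mathcal E)\le\eta,\qquad\qquad\text{(b)}\quad\mathbb P(S\le t)\ge\mathbb P(\mathcal E)(1-2\eta).
$$

*Proof.* (a) Let $\lambda=t/(k\sigma^2+Mt/3)$, so that $\lambda M<3$. For every real $y$,

$$
e^{\lambda y}\mathbf 1_{\{y\le M\}}\le1+\lambda y+\frac{\lambda^2y^2}{2(1-\lambda M/3)}=1+\lambda y+\frac{\lambda t}{2k\sigma^2}\,y^2 .
$$

For $y\le0$ this follows from $e^u\le1+u+u^2/2$ with $u=\lambda y$. For $0\le y\le M$, use $j!\ge2\cdot3^{j-2}$ in the exponential series. For $y>M$ the left side is zero.

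Hence $\mathbb E[e^{\lambda Y_i}\mathbf 1_{\{Y_i\le M\}}\mid\mathcal F_{i-1}]\le e^{\lambda t/(2k)}$. Successive conditioning gives $\mathbb E[e^{\lambda S}\mathbf 1_{\mathcal E}]\le e^{\lambda t/2}$. By Markov's inequality, the probability in (a) is at most $e^{-\lambda t/2}=\eta$.

(b) We may assume $\eta<1/2$. If $\mathbb P(\mathcal E)\ge1/2$, then (a) gives

$$
\mathbb P(S\le t)\ge\mathbb P(\mathcal E)-\eta\ge\mathbb P(\mathcal E)(1-2\eta).
$$

Otherwise, note that $\eta<1/2$ forces $t^2>k\sigma^2\ge\mathbb ES^2$. Then $\mathbb P(S>t)\le\mathbb E(S+t)^2/(4t^2)\le1/2$, so $\mathbb P(S\le t)\ge1/2>\mathbb P(\mathcal E)$. ∎

**Model A (Bounded errors).** There are constants $\delta M_{\nabla g}\ge0$ and $\varepsilon_0>0$ such that, almost surely, $\|\epsilon_g^i\|_\infty\le\delta M_{\nabla g}$ and $0\le\epsilon_h^i\le\varepsilon_0$.

Write $c=\sqrt n\,\delta M_{\nabla g}+\sqrt{2\varepsilon_0/s}$. By the Cauchy–Schwarz inequality,

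$$
Z_i\le\varepsilon_0+cD\quad\text{on }A_i. \tag{3.4}
$$

**Model B (Dependence between iterations).** For some $\sigma>0$ and all $i\le k$,

$$
\mathbb E[Z_i\mid Z_1,\dots,Z_{i-1}]=\mathbb EZ_i,\qquad\operatorname{Var}(Z_i\mid Z_1,\dots,Z_{i-1})\le\sigma^2 .
$$

If the triples $(H_i,G_i,R_i)$ are independent across iterations, Model B holds with $\sigma=\sigma_h+\sigma_g+\sigma_r$, by the triangle inequality in $L^2$. The dependence within a triple is arbitrary.

### 3.3. Convergence bounds for the approximate basic PGD

**Theorem 3.2 (Convergence bound for AxPGD at every horizon).** *Let Assumption 1 and Models A and B hold. Suppose that either*

1. *the $Z_i$ are independent and $\mathbb P(A_i)\ge p$ for each $i\le k$, or*
2. *$\mathbb P(A_1\cap\dots\cap A_k)\ge p^k$.*

*Let $M>0$ satisfy $M\ge\varepsilon_0+cD-\mathbb EZ_i$ for all $i\le k$. Then, for every $t>0$,*

$$
f(\tilde x^k)-f(x^\star)\le\frac1k\sum_{i=1}^k\big(f(x^i)-f(x^\star)\big)\le\frac1k\Big[\mathbb E\sum_{i=1}^kZ_i+t+\frac{D^2}{2s}\Big] \tag{3.5}
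$$

*with probability at least $p^k(1-2\eta)$, where $\eta$ is given by (3.3).*

*Proof.* Use, in order, the smoothness of $g$ with $s\le1/L$, then (3.1), then (3.2), and finally the convexity of $g$:

$$
\begin{aligned}
f(x^i)+\langle\epsilon_g^i,x^i\rangle
&\le\varphi_i(x^i)\le\epsilon_h^i+\varphi_i(\bar x^i)\le\epsilon_h^i+\varphi_i(x^\star)-\frac{\|\bar x^i-x^\star\|^2}{2s}\\
&\le\epsilon_h^i+f(x^\star)+\langle\epsilon_g^i,x^\star\rangle+\frac{\|x^{i-1}-x^\star\|^2-\|\bar x^i-x^\star\|^2}{2s}.
\end{aligned}
$$

Since $\|\bar x^i-x^\star\|^2\ge\|x^i-x^\star\|^2-2sR_i$, this gives

$$
V_i\le V_{i-1}+Z_i. \tag{3.6}
$$

Put $Y_i=Z_i-\mathbb EZ_i$. By (3.6) and the convexity of $f$, (3.5) holds whenever $\sum_iY_i\le t$. By (3.4), $Y_i\le M$ on $A_i$, so either hypothesis gives $\mathbb P(\max_iY_i\le M)\ge p^k$. Apply Lemma 3.1(b) with the filtration generated by the $Z_i$. ∎

It remains to insert the parameters of [1]. Bernstein's inequality concerns the range of a *centred* variable, so we take

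$$
\sigma=\sigma_h+\sigma_g+\sigma_r,\qquad M=M_h+M_g+M_r+\mu,\qquad\mu=\max_{i\le k}\big(-\mathbb E[G_i+R_i]\big)^+,
$$

and assume $\sigma,M>0$. The term $\mu$ is absent from [1], where these means are treated as zero. It vanishes whenever they are nonnegative.

**Corollary 3.3 (Asymptotic and non-asymptotic bounds of [1], corrected).** *Let Assumption 1 and Model A hold, with $\mathbb E\epsilon_h^i=\bar\varepsilon$. Suppose that the triples $(H_i,G_i,R_i)$ are independent, with variances at most $\sigma_h^2,\sigma_g^2,\sigma_r^2$, and that $\mathbb P(A_i)\ge p>0$ for each $i$. Let $\gamma>0$.*

*(i) With $S_h,S_g,S_r$ as in (2.3),*

$$
f(\tilde x^k)-f(x^\star)\le\frac1k\Big[S_h+S_g+S_r+\frac{D^2}{2s}\Big] \tag{3.7}
$$

*holds with probability at least*

$$
p^k\Big(1-2\exp\Big(-\frac{\gamma^2}{2(1+\theta)}\Big)\Big),\qquad\theta=\frac{\gamma M}{3\sigma\sqrt k}.
$$

*For $k\ge\gamma^6M^2/(9\sigma^2)$, this is at least $p^k(1-4e^{-\gamma^2/2})$.*

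*(ii) Inequality (3.5) with $t=\gamma M/3$ holds with probability at least*

$$
p^k\Big(1-2\exp\Big(-\frac{\gamma}{2(1+\theta')}\Big)\Big),\qquad\theta'=\frac{9k\sigma^2}{\gamma M^2}.
$$

*For $k\le M^2/(9\sigma^2)$, this is at least $p^k(1-4e^{-\gamma/2})$.*

*Proof.* Take $t=\gamma\sigma\sqrt k$ and $t=\gamma M/3$ in Theorem 3.2. The two conditions on $k$ say that $\gamma^2\theta\le1$ and $\gamma\theta'\le1$. The final claims follow from $1/(1+u)\ge1-u$ and $2\sqrt e<4$. ∎

If $\mu=0$, then $M/\sigma\le\max_\bullet M_\bullet/\sigma_\bullet$. The three conditions $k\gg\gamma^2M_\bullet^2/(9\sigma_\bullet^2)$ of [1] therefore imply $\theta\ll1$, and (i) gives the approximate probability claimed there with $2$ in place of $4$.

In general, $G_i+R_i\ge-(M_g+M_r)$ on $A_i$, so Chebyshev's inequality gives $\mu\le M_g+M_r+\sigma/\sqrt p$. Centring thus at most doubles $\theta$ and adds $\gamma/(3\sqrt{pk})$.

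**Remark 3.4.** The constant $4$ is still obtained if each of the sequences $(H_i)$, $(G_i)$, $(R_i)$ is only independent by itself and $\mathbb P(\bigcap_iA_i)\ge p^k$. Apply Lemma 3.1(a) to each centred sequence, with its centred range and $t=\gamma\sigma_\bullet\sqrt k$. Let $\eta_*\ge e^{-\gamma^2/2}$ be the largest of the three resulting bounds. We may assume $\eta_*<1/4$, so that $\gamma^2>2$.

If $p^k\ge3/4$, then (3.7) has probability at least $p^k-3\eta_*\ge p^k(1-4\eta_*)$. Otherwise use $\operatorname{Var}(\sum_iZ_i)\le k\sigma^2$ and Chebyshev's inequality. The probability is at least $1-\gamma^{-2}\ge\frac34-3e^{-\gamma^2/2}\ge p^k(1-4\eta_*)$, where the first inequality is immediate on each of the ranges $2\le\gamma^2\le4$ and $\gamma^2\ge4$.

### 3.4. Convergence bounds without assumptions on the iterates

Model B and the events $A_i$ involve the iterates, which makes them restrictive and hard to verify. Inequality (3.6) uses neither, and it also yields a bound under conditions on the errors alone.

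**Model C (Conditionally centred errors).** The iterates and errors are adapted to a filtration $(\mathcal F_i)$. With $a_i=\|\epsilon_g^i\|+\sqrt{2\epsilon_h^i/s}$ and some $v>0$,

$$
\mathbb E[\epsilon_g^i\mid\mathcal F_{i-1}]=\mathbb E[r^i\mid\mathcal F_{i-1}]=0,\qquad\mathbb E[a_i^2\mid\mathcal F_{i-1}]\le v^2 .
$$

**Theorem 3.5 (A priori bound for AxPGD).** *Let Assumption 1 and Models A and C hold, and let $\gamma>0$. With probability at least $1-e^{-\gamma^2/2}$,*

$$
f(\tilde x^k)-f(x^\star)\le\frac{\rho^2}{2sk},\qquad\rho=D+(2+4\gamma)\,sv\sqrt k+4\Big(1+\frac{\gamma^2}{3}\Big)sc .
$$

*Proof.* Let $\hat x^i$ be the error-free step from $x^{i-1}$. It is $\mathcal F_{i-1}$-measurable, and (3.6) with zero errors gives $\|\hat x^i-x^\star\|\le\|x^{i-1}-x^\star\|$. The proximal map is nonexpansive, so $\|x^i-\hat x^i\|\le\|r^i\|+s\|\epsilon_g^i\|\le sa_i$.

Put $w^i=r^i/s-\epsilon_g^i$. Then $\|w^i\|\le a_i\le c$ and $\epsilon_h^i\le sa_i^2/2$, so

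$$
\big|Z_i-\langle w^i,\hat x^i-x^\star\rangle\big|=\big|\epsilon_h^i+\langle w^i,x^i-\hat x^i\rangle\big|\le2sa_i^2 .
$$

Hence $m_i=\mathbb E[Z_i\mid\mathcal F_{i-1}]$ satisfies $|m_i|\le2s\min(v^2,c^2)$.

Let $\tau$ be the first index $j$ with $V_j>\rho^2/(2s)$. On the event $\{\tau\ge i\}\in\mathcal F_{i-1}$ we have $\|x^{i-1}-x^\star\|\le\rho$, and therefore $|Z_i|\le a_i(\rho+2sc)$. Since $\rho\ge4sc$, the martingale differences

$$
Y_i=\mathbf 1_{\{\tau\ge i\}}(Z_i-m_i)
$$

satisfy the hypotheses of Lemma 3.1 with $\sigma=2\rho v$, and never exceed $M=2\rho c$.

Put $\kappa=\gamma v\sqrt k+\gamma^2c/3$ and $t=2\rho\kappa=\gamma\sigma\sqrt k+\gamma^2M/3$. Then $t(t-\gamma^2M/3)\ge\gamma^2k\sigma^2$, which means $\eta\le e^{-\gamma^2/2}$. If $\tau\le k$, then (3.6) gives

$$
\sum_{i=1}^kY_i\ge V_\tau-V_0-2ksv^2>\frac{\rho^2-D^2-4ks^2v^2}{2s}\ge t,
$$

where the last step uses $\rho(\rho-4s\kappa)\ge(D+2sv\sqrt k)^2$. Lemma 3.1(a) now gives $\mathbb P(\tau\le k)\le e^{-\gamma^2/2}$. On the complementary event, $k\,(f(\tilde x^k)-f(x^\star))\le V_k\le\rho^2/(2s)$. ∎

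This bound has the shape of (2.1), with the sum of $k$ error magnitudes replaced by a multiple of $v\sqrt k$. The range $c$ enters $\rho$ without any factor of $k$.

## 4. COUNTEREXAMPLES

In addition to Model A, the error models of [1] require the following:

- $\epsilon_g^i$, $r^i$, $\langle\epsilon_g^i,x^{i-1}\rangle$ and $\langle r^i,x^i\rangle$ have mean zero given the past;
- $\epsilon_h^i$ has constant mean;
- the second moments of the errors are much smaller than their ranges.

Both examples below meet these requirements, with $p=1$. We take $n=1$, $g(x)=x^2/2$, $s=L=1$ and $x^0=1$, so that $x^\star=0$ and $D=1$. Let $\xi_i,\zeta_i$ be independent variables equal to $1$ and to $-1$ with probability $q/2$ each, and to $0$ otherwise, where $q>0$ is small.

**Example 4.1 (The last iterate).** Let $h=0$ and

$$
\epsilon_g^i=\zeta_i-\xi_i,\qquad r^i=\zeta_i,\qquad\epsilon_h^i=\zeta_i^2/2 .
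$$

Then $\bar x^i=\xi_i-\zeta_i$, $x^i=\xi_i$, and (3.1) holds with equality. The triples

$$
(H_i,G_i,R_i)=(\zeta_i^2/2,\ \xi_i^2-\xi_i\zeta_i,\ \xi_i\zeta_i)
$$

are independent and identically distributed, with positive variances and $\mathbb EZ_i=3q/2$.

For fixed $\gamma$, the right side of (2.2) tends to $3q/2$. The left side equals $1/2$ with probability $q$. With $q=10^{-2}$ and $\gamma=6$, inequality (2.2) therefore fails with probability $10^{-2}$ for all large $k$. The claimed failure probability is $4e^{-18}<10^{-7}$, and it can be made arbitrarily small by increasing $\gamma$.

**Example 4.2 (The means, and dependence between iterations).** Let $h$ be the indicator function of $[0,\infty)$, and compute the proximal step exactly. Draw $B\in\{0,1\}$ once, independently of the $\xi_i$, with $\mathbb P(B=1)=b$. Set $\epsilon_g^i=-B\xi_i$. Then $x^i=B\xi_i^+$ and $\mathbb EZ_i=bq/2$. By the law of large numbers,

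$$
f(\tilde x^k)-f(x^\star)\longrightarrow Bq^2/8\quad\text{almost surely.}
$$

If $b=1$, the triples are independent. Deleting the expectations from $S_g$ and $S_r$ makes the right side of (3.7) tend to $0$. The resulting bound fails with probability tending to $1$, so the means must be kept.

If $b=q/8$, the right side of (3.7), with its expectations, tends to $q^2/16$. The bound fails with probability tending to $b$, however large $\gamma$ is. Thus the models of [1] do not imply (3.7) without a further hypothesis on the dependence between iterations.

Neither conclusion relies on $\sigma_h=\sigma_r=0$. Append an independent second coordinate that follows Example 4.1 with parameter $q^2/100$. All three variances become positive, and the limits of the right-hand sides grow by at most $3q^2/200$, so they stay below $q^2/8$.

## 5. CONCLUSIONS

Once corrected, the Bernstein-type bound for AxPGD follows from the recursion $V_i\le V_{i-1}+Z_i$ and one elementary concentration lemma. Its asymptotic and non-asymptotic forms are two choices of the deviation $t$. The same two ingredients give an a priori bound for conditionally centred errors. Whether the accelerated and ADMM bounds of [1] admit a similar treatment is left for future work.
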